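# The Best Representation for Reward Learning: A Sharp 3/8 Win Rate at Constant Budget Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

RLHF fits a Bradley–Terry head to pooled preferences on top of a representation, and then optimizes the resulting reward. We determine how good the resulting policies can be when the representation is chosen optimally. Our setting has finitely many responses, comparisons drawn from the reference policy, and an unrestricted head fitted at the population level. The representation may be randomized, and may depend on the preferences and the reference policy.

For every population of Bradley–Terry annotators, one coarse representation gives win rate at least $3/8-\eta$ against every competitor whose budget is smaller by a factor $\mathrm{poly}(1/\eta)$. This holds at all budgets simultaneously, for both KL-regularized optimization and best-of-$n$. No representation improves on $3/8$ in the worst case, at any constant budget overhead, and lossless representations can have win rate arbitrarily close to zero. The gap to $1/2$ is not inherent in scalar rewards: a linear head on one suitable feature attains $1/2-\eta$ with the same overhead. For top-quantile policies, we give a necessary and sufficient condition on the budgets for one scalar reward to attain $1/2$ in every population.

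## 1 Introduction

Can a reward model produce better policies by seeing less? Dong, Yu and Poupart (2026) observed that the representation is part of the aggregation problem in RLHF, because it decides which responses count as distinct alternatives. They split the excess cross-entropy into an embedding loss and an agreement cost, and argued that the best representation can lie strictly between the coarsest and the richest.

Population cross-entropy cannot by itself locate such an optimum. Every reward available on a coarse embedding remains available on a refinement, so the loss of the best unrestricted head never increases. A sweet spot has to be sought in the policies that the reward produces. We therefore ask how often those policies win against competitors that know the full pooled preference. A reward is reused at many optimization strengths, so we require one representation to serve every budget.

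Our main result gives the exact answer when the learner's budget may exceed the competitor's by a constant factor. Let $c\in[0,1]$ be the largest sum of pooled margins around three responses. Lossless and constant representations can both have win rate as low as $\frac12-\frac c2$. The worst-case win rate of the best representation is
$$\frac12-\frac c8 .$$
For unrestricted populations these values are $0$ and $3/8$. So the sweet spot exists, and we construct it. It is a randomized embedding, computed from the preferences and the reference policy, with a number of values logarithmic in the inverse of the smallest response probability.

The proof identifies the one constraint that Bradley–Terry fitting imposes under every representation: the win rate against the reference policy cannot fall as the budget grows. Conversely, any sequence of policies with this property can be approximately encoded in a representation. This reduces the choice of representation for a given population to a linear program, up to the budget overhead. Transitivity of the individual annotators then bounds the value of that program.

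Finally, we separate the cost of the fitting procedure from the cost of using a scalar. A linear head escapes the monotonicity constraint and approaches win rate $1/2$. Reaching $1/2$ exactly at several budgets has a price, which we determine for top-quantile policies.

## 2 Related Work

**Alignment with Social Choice.** Bradley–Terry fitting orders responses by Borda score. Siththaranjan et al. (2024) state this for RLHF, and Halpern et al. (2026) trace its earlier history. RLHF can therefore miss a majority winner (Maura-Rivero et al., 2025), and our bound for lossless representations is a quantitative form of that known failure. Liu et al. (2025) study the obstruction caused by Condorcet cycles. Ge et al. (2024) and Hollender and Kraiczy (2026) study axioms for rewards on a given feature map. We adopt the model of Dong et al. (2026), but optimize over the representation and evaluate the downstream policy.

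**Policy Guarantees and Pipeline Design.** Maximal lotteries (Fishburn, 1984) and Nash learning (Munos et al., 2024) attain win rate $1/2$ by solving a game, with a different solution for each budget. Gölz et al. (2025) compare the welfare of RLHF and Nash learning under a KL budget, with one free reward per response. Sriraman and Block (2026) analyze best-of-$n$ win rates given a true scalar reward. Two works optimize other parts of the pipeline. Chen et al. (2026) choose the comparison distribution for each instance to restore ranking axioms, and Wang et al. (2026) shape the reward to maximize user utility. Our view of a representation as a splitting of the reference policy comes from Bayesian persuasion (Kamenica and Gentzkow, 2011). The peeling in Section 4.3 is modeled on iterative maximal lotteries (Lanctot et al., 2023). We know of no earlier tight policy guarantee over all representations.

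## 3 RLHF Pipeline

**Preference Model.** Fix a prompt. An *instance* consists of a finite response set $\mathcal Y$, a reference policy $\mu$ with smallest probability $\mu_{\min}>0$, and finitely many annotators with utilities $u_i:\mathcal Y\to\mathbb R$. The pooled preference $\bar p(y,y')$ is the average of $F(u_i(y)-u_i(y'))$ over annotators, where $F$ is the logistic function.

The *margin* $a=2\bar p-1$ is skew-symmetric. We extend it bilinearly to distributions and identify a response with its point mass. The win rate and the Borda score are
$$W(S,T)=\tfrac12\bigl(1+a(S,T)\bigr),\qquad b(S)=a(S,\mu).$$
Define the *cycle margin*
$$c=\max_{y_1,y_2,y_3}\bigl[a(y_1,y_2)+a(y_2,y_3)+a(y_3,y_1)\bigr].$$
We have $0\le c\le1$. Indeed, after independent Gumbel perturbations of the three utilities, an annotator agrees with at most two of the three comparisons. Averaging over $S\otimes T\otimes\mu$, in both orientations, gives
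$$|a(S,T)-b(S)+b(T)|\le c. \tag{1}$$

**Reward Learning.** Each sampled response carries an independent tag $\omega$, uniform on $[0,1]$, which annotators ignore. The tag can be read as a random seed or as a choice among equivalent paraphrases. An *embedding* is a measurable map $\phi(y,\omega)$ into some $\mathbb R^d$, and its level sets are *cells*. We also write $\mu$ for the law of a tagged response.

Finitely many cells with masses $w_j>0$ and response laws $\rho_j$ satisfy $\sum_jw_j\rho_j=\mu$. Every such decomposition comes from an embedding: divide the tags of $y$ into intervals of lengths $w_j\rho_j(y)/\mu(y)$. An embedding is *lossless* if $\bar p$ is almost surely a function of the two embeddings, that is, if its embedding loss is zero.

The *fitted reward* minimizes
$$\mathcal L(r)=\mathbb E_{\mu\otimes\mu}\bigl[-\bar p\log F(\Delta r)-(1-\bar p)\log F(-\Delta r)\bigr]$$
over all $r=g\circ\phi$ with $g$ measurable, where $\Delta r$ is the reward difference of the pair. With finitely many cells it exists by coercivity, and is unique up to a constant by strict convexity. Our negative results cover every embedding for which it exists.

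**Policy Optimization.** We consider two methods, each with a budget.

- *Best-of-$n$* returns a highest-reward response among $n$ samples from $\mu$, breaking ties at random. Its competitors with budget $M\ge1$ form the set $\Pi_M=\{T:T\le M\mu\}$. This contains every procedure that returns one of $M$ samples from $\mu$.
- *KL optimization* with budget $K\ge0$ returns the policy $\pi\propto\mu e^{\beta r}$ on tagged responses, with $\beta\ge0$ chosen so that $\mathrm{KL}(\pi\|\mu)=K$. If no such $\beta$ exists, it returns $\mu$ conditioned on maximal reward. Its competitors with budget $B$ are all $T$ with $\mathrm{KL}(T\|\mu)\le B$.

## 4 The Value of the Best Representation

This section answers the following question.

> *What win rate can the right representation guarantee?*

A small example shows both the gain from coarsening and its limit.

**Example 4.1.** Three quarters of the annotators firmly rank $2\succ1\succ0$, and the rest rank $1\succ0\succ2$. Let $\mu(2)\ll\mu(1)\ll1$, so that $b(1)\approx1$ and $b(2)\approx\frac12$. A lossless embedding gives response 1 the highest reward, although it wins only $1/4$ of its comparisons with response 2.

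Now form a top cell from equal masses of responses 1 and 2. It has Borda score about $3/4$ and wins about $3/8$ against response 2. The remaining mass of response 1 must receive a lower reward, so we dilute it with response 0 until its share is just below $3/4$. This second cell is what the learner obtains at budgets too small to reach response 2. It wins about $3/8$ against response 1. Improving either cell forces us to worsen the other.

**Definition 4.1.** A reward *guarantees $v$ with overhead $C$* under a method if $W(\pi,T)\ge v$ whenever the budget of its policy $\pi$ is at least $C$ times the budget of the competitor $T$.

**Theorem 4.1.** Let $\eta\in(0,1)$.

**(a)** There is $C=\mathrm{poly}(1/\eta)$ with the following property. Every instance has an embedding with $O\bigl(\log\frac{2}{\eta\mu_{\min}}\bigr)$ cells whose fitted reward guarantees
$$\frac12-\frac c8-\eta\ \ge\ \frac38-\eta$$
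with overhead $C$, under both methods.

**(b)** For every $c_0\in(0,1]$ and $C\ge1$, there is a three-response instance with $c\le c_0$ in which no embedding has a fitted reward that guarantees $\frac12-\frac{c_0}8+\eta$ with overhead $C$, under either method.

**(c)** For every $c_0\in(0,1]$, there are a three-response instance with $c\le c_0$ and a response $y$ such that $W(\pi,y)\le\frac12-\frac{c_0}2+\eta$. Here $\pi$ is the policy of any lossless or constant embedding, under either method and at any budget.

Part (a) follows from Theorem 4.2 and Corollary 4.1 below. Parts (b) and (c) are proved in Appendix A.4.

**Remark 4.1 (The sweet spot).** Take the instance in (c) with $c_0=1$. The constant embedding, the embedding in (a), and the identity on tagged responses are successive refinements. Their guarantees are about $0$, at least about $3/8$, and about $0$. Cross-entropy does not reveal this. The middle embedding puts almost all of $\mu$ in one cell, so its loss is close to that of a constant reward.

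**Remark 4.2 (Prompts and DPO).** With several prompts, let $\phi$ output the reward constructed for each prompt. The identity head is then optimal for all prompts at once, so (a) holds prompt by prompt with a one-dimensional embedding and a shared head. DPO over the policies proportional to $\mu e^{g\circ\phi}$ yields the same exponential tilts (Rafailov et al., 2023), so the KL results also apply to it.

### 4.1 Monotonicity Is the Only Constraint

We begin with the classical Borda identity, applied to cells.

**Lemma 4.1.** For a reward $r=g\circ\phi$, put $h(x)=\mathbb E_\mu\tanh\frac{x-r}{2}$. If $r$ is fitted, then
$$\mathbb E_\mu[b(y)\mid\phi]=h(r)\quad\text{almost surely}, \tag{2}$$
and $b(\pi)$ is non-decreasing in the budget under both methods. Conversely, with finitely many cells, (2) implies that $r$ is fitted.

Let $k=\lceil\log_2(1/\mu_{\min})\rceil$, so that $\Pi_{2^k}$ contains every distribution.

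**Definition 4.2.** A *monotone path* is a sequence $S_j\in\Pi_{2^j}$, for $0\le j\le k$, with $b(S_0)\le\dots\le b(S_k)$. The *value* of the instance is
$$v^*=\max_{\text{monotone paths}}\ \min_{0\le j\le k}\ \min_{T\in\Pi_{2^j}}W(S_j,T).$$

Dualizing the inner minimum makes this a linear program of size polynomial in $|\mathcal Y|$ and $k$. Taking $T=S_j$ shows that $v^*\le\frac12$.

**Theorem 4.2.** In every instance, the following hold.

**(a)** For every embedding, there are $n$ and $T\in\Pi_n$ such that best-of-$n$ with the fitted reward has win rate at most $v^*$ against $T$.

**(b)** For $\eta\in(0,1)$, one embedding with $k+O(\log(2/\eta))$ cells has a fitted reward that guarantees $v^*-\eta$ under both methods. The overhead is $O(\eta^{-2}\log(2/\eta))$ for best-of-$n$ and $O(\eta^{-7}\log^2(2/\eta))$ for KL optimization.

Part (a) compares equal budgets, while part (b) uses an overhead. Part (a) is immediate from Lemma 4.1, because the best-of-$2^j$ policies form a monotone path.

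The proof of (b), in Appendix A.2, places an approximate copy of $S_j$ in a cell of mass proportional to $2^{-j}$. The cells must fit inside $\mu$ however many there are. Their fitted rewards must also be spaced so that exponential tilting does not jump from ordinary responses to a very rare cell. We first design the rewards, and then adjust the cells until (2) holds exactly.

### 4.2 The Cost of Monotonicity

Equilibria at different budgets need not form a monotone path. The largest attainable Borda score, however, is monotone in the budget. We show that a good policy exists at a fixed distance below that score.

**Lemma 4.2.** Let $\Pi$ be a compact convex set of distributions, and let $b^\star=\max_\Pi b$. Suppose that $\nu\in\Pi$ and $\xi\ge0$ satisfy
$$a(T,\nu)\le b(T)-b(\nu)+\xi\qquad\text{for all }T\in\Pi.$$
Let $\varepsilon\ge c/4$ and $s=\max\{b^\star-\varepsilon,\ b(\nu)\}$. Then some $S\in\Pi$ has $b(S)=s$ and $a(T,S)\le\varepsilon+\xi$ for all $T\in\Pi$. If $s=b(\nu)$, one can take $S=\nu$.

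*Proof.* If $s=b(\nu)$, then $a(T,\nu)\le b^\star-b(\nu)+\xi\le\varepsilon+\xi$.

Suppose instead that $s=b^\star-\varepsilon>b(\nu)$. Apply the minimax theorem on $\{S\in\Pi:b(S)=s\}\times\Pi$. It then suffices to find a suitable $S$ for each fixed $T$.

If $b(T)\ge s$, take $S=(1-\theta)T+\theta\nu$ with $\theta=\frac{b(T)-s}{b(T)-b(\nu)}$. Then $b(S)=s$. Since $a(T,T)=0$,
$$a(T,S)=\theta\,a(T,\nu)\le b(T)-s+\xi\le\varepsilon+\xi.$$

If $b(T)<s$, put $d=b^\star-b(T)>\varepsilon$, and let $V\in\Pi$ attain $b^\star$. Take $S=\frac\varepsilon dT+(1-\frac\varepsilon d)V$, so that $b(S)=s$. By (1), $a(T,V)\le c-d\le4\varepsilon-d$. Hence
$$a(T,S)\le\frac{(d-\varepsilon)(4\varepsilon-d)}d=\varepsilon-\frac{(d-2\varepsilon)^2}d\le\varepsilon.\qquad\blacksquare$$

**Corollary 4.1.** Every instance has $v^*\ge\frac12-\frac c8$.

*Proof.* Apply Lemma 4.2 to each $\Pi_{2^j}$ with $\nu=\mu$, $\xi=0$ and $\varepsilon=c/4$. The resulting scores are $\max\{\max_{\Pi_{2^j}}b-c/4,\ 0\}$, which are non-decreasing in $j$. ∎

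### 4.3 An Explicit Bound for Best-of-$n$

A different embedding gives small explicit constants against procedures that select among samples. It also covers equal budgets.

**Theorem 4.3.** For every instance and $\eta>0$, there is an embedding with at most $|\mathcal Y|$ cells with the following property. For all integers $n,M\ge1$, let $\pi_n$ be best-of-$n$ with its fitted reward, and let $T$ be the output law of any procedure that returns one of $M$ independent samples from $\mu$. Then
$$W(\pi_n,T)\ \ge\ \Bigl(\frac12-\frac c8\Bigr)\frac n{n+M}-\frac c{n+1}-\eta .$$

The proof is in Appendix A.3. At $n=M$ the bound is at least $\frac3{16}-\frac1{n+1}-\eta$.

## 5 Scalar Rewards Beyond the Unrestricted Head

The limit $3/8$ comes from (2), which uses the freedom of the head to score each cell separately. Removing that freedom raises the guarantee.

**Theorem 5.1.** For every instance and $\eta\in(0,1)$, there is a real-valued embedding $\phi$ such that the minimizer of $\mathcal L$ over $\{\alpha\phi:\alpha\in\mathbb R\}$ guarantees $\frac12-\eta$ under both methods. The number of cells and the overheads obey the bounds of Theorem 4.2(b).

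To find the price of attaining $1/2$ exactly, consider the *top-$q$ policy* of a reward. This is $\mu$ conditioned on its highest-reward fraction $q$, with ties broken at random. Here a reward may be any measurable function of the tagged response.

**Theorem 5.2.** Let $0=q_0<q_1<\dots<q_m\le1$ and $M_1\ge\dots\ge M_m\ge2$. The following are equivalent.

1. Every instance has a reward such that, for each $j$, its top-$q_j$ policy has win rate at least $\frac12$ against all of $\Pi_{M_j}$.
2. Every instance has such a reward with $m+1$ values, in which each level set also has win rate at least $\frac12$ against every lower one.
3. The budgets satisfy
$$\sum_{j=1}^m(q_j-q_{j-1})M_j\le1 .$$

The level sets in statement 2 form a representation with no Condorcet cycle of positive margins. Requiring acyclicity therefore adds nothing to the cost of using one scalar.

For the doubling budgets $M_j=2^{m+1-j}$, with $q_j=1/(CM_j)$, the condition reads $C\ge(m+1)/2$. An exact top-quantile guarantee thus needs an overhead that grows with the range of budgets. Both theorems are proved in Appendix B.

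## 6 Conclusion

An intermediate representation can produce far better policies than either extreme. With an unrestricted Bradley–Terry head and constant budget overhead, the best worst-case win rate is $3/8$. The obstruction is monotonicity of the win rate against the reference policy, and it occurs even when the majority relation is transitive.

These results describe population-level optima, and the embeddings are computed from the pooled preference. We do not show that gradient training finds them. Their sample complexity and the exact value without overhead remain open.

## A Proofs for Section 4

Moving a distribution by $x$ in total variation changes $W$ by at most $x$ and $b$ by at most $2x$. Under both methods, the density of the policy relative to $\mu$ is a non-decreasing function of the reward. In particular, the policy is a mixture of cells.

### A.1 Proof of Lemma 4.1

The integrand of $\mathcal L$ is convex in $\Delta r$, with bounded derivative $\frac12(\tanh(\Delta r/2)-a)$. By skew-symmetry, for every bounded measurable $f$,
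$$\frac{d}{d\alpha}\mathcal L(r+\alpha f\circ\phi)\Big|_{\alpha=0}=\mathbb E_\mu\bigl[(h(r)-b)\,f(\phi)\bigr]. \tag{3}$$
This proves (2) and, by convexity, the converse.

The function $h$ increases strictly from $-1$ to $1$, and $\max_y|b(y)|<1$. So a fitted reward is essentially bounded, and its tilts are well defined. Since the density of $\pi$ is a function of $r$, (2) gives $b(\pi)=\mathbb E_\pi h(r)$. The law of $r$ under $\pi$ is stochastically non-decreasing in $n$ and in $\beta\in[0,\infty]$, and $\beta$ is non-decreasing in $K$. ∎

### A.2 Proof of Theorem 4.2(b)

Set
$$\delta=\eta/8,\qquad\gamma=\delta^2/8,\qquad t=\lceil\log_2(1/(\gamma\delta))\rceil,\qquad J=k+t.$$
Let $V_j$ maximize $b$ on $\Pi_{2^j}$, and put $b_j^\star=b(V_j)$.

If $b_k^\star\le\delta$, then $W(\mu,T)\ge(1-\delta)/2$ for every $T$, and the constant embedding suffices. Otherwise let $j_0\in\{1,\dots,k\}$ be the first index with $b_{j_0}^\star>\delta$.

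A *ladder* is an embedding with cells $0,j_0,j_0+1,\dots,J$ and masses $w_j=\gamma2^{-j}$ for $j\ge j_0$. Cell 0 holds the remainder. Thus $w_0\ge1-\gamma$ and $\mathrm{TV}(\rho_0,\mu)\le\gamma$.

Call a sequence $0=g_0<g_1<\dots<g_J$ *$H$-regular* if
$$g_l-g_{j-1}\le H\sqrt{jl}\,(g_j-g_{j-1})\qquad(1\le j\le l\le J).$$
Necessarily $H\ge1$. A reward on a ladder is $H$-regular if it equals $g_j$ on each cell $j$, for some such sequence.

**Lemma A.1 (Packing).** Let $j_0\le j\le J$, and suppose that $\sum_{i>j}w_i\rho_i\le\mu$. There is a continuous map $P\mapsto P'$ from $\Pi_{2^j}$ to distributions such that $\mathrm{TV}(P,P')\le2\gamma$ and $w_jP'+\sum_{i>j}w_i\rho_i\le\mu$.

*Proof.* Let $O=\{y:\sum_{i>j}w_i\rho_i(y)>\mu(y)/2\}$. Then $\mu(O)\le2\sum_{i>j}w_i\le2w_j$, so $P(O)\le2\gamma$. Let $P'$ be $P$ conditioned on the complement of $O$. It vanishes on $O$, and $w_jP'\le\frac\gamma{1-2\gamma}\mu\le\mu/2$. ∎

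**Lemma A.2 (Regularization).** Let $0=f_0\le\dots\le f_{J-1}<f_J$ and $\kappa\in(0,1]$. Some $(3/\kappa)$-regular sequence satisfies $f_j\le g_j\le f_j+2\kappa f_J$ for all $j$.

*Proof.* Put $d_i=f_i-f_{i-1}$ and $U_j=\sum_{i\ge j}d_i/\sqrt i$. The $U_j$ are positive and non-increasing. Define $g_j-g_{j-1}=d_j+\kappa U_j/\sqrt j$. Using $\sum_{i\le l}i^{-1/2}\le2\sqrt l$, we obtain
$$g_l-g_{j-1}\le\sqrt l\,U_j+2\kappa\sqrt l\,U_j\le\frac3\kappa\sqrt{jl}\,(g_j-g_{j-1}).$$
Moreover,
$$0\le g_j-f_j\le\kappa\sum_{i=1}^J\frac{d_i}{\sqrt i}\sum_{l\le i}\frac1{\sqrt l}\le2\kappa f_J.\qquad\blacksquare$$

**Lemma A.3 (Climbing).** Consider an $H$-regular reward on a ladder, and let $j_0\le L\le k$. Suppose that the budget satisfies
$$n\ge2^L\gamma^{-1}\log(1/\delta)\qquad\text{or}\qquad K\ge50H^2(L+t), \tag{4}$$
according to the method. Then the policy gives probability at most $\delta$ to the cells of index less than $L$.

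*Proof.* Best-of-$n$ fails to sample cell $L$ with probability $(1-w_L)^n\le\delta$.

For KL optimization, the claim is clear if the policy is the top cell. Otherwise the policy is a tilt with divergence exactly $K$. Put $z_j=\gamma2^{-j}e^{\beta g_j}$ for $0\le j\le J$. Cell $j\ge j_0$ has unnormalized weight $z_j$, and cell 0 has weight at most $z_0/\gamma$. Let $L'=L+t\le J$.

Suppose that $\beta(g_j-g_{j-1})<\log4$ for some $j\le L'$. For $l\ge64H^2L'$, regularity gives
$$\pi(\text{cell }l)\le\frac{z_l}{z_{L'}}\le2^{\,L'-l+2H\sqrt{L'l}}\le2^{-l/2}.$$
The expected cell index is therefore at most $65H^2L'$. It follows that
$$K\le\sum_l\pi(\text{cell }l)\log\frac1{w_l}\le\log\frac1\gamma+65H^2L'\log2<50H^2L',$$
where we used $\log(1/\gamma)\le t\le L'$. This contradicts (4).

Hence $z_j\ge2z_{j-1}$ for all $1\le j\le L'$. The cells below $L$ then have total weight at most
$$\gamma^{-1}\sum_{j<L}z_j\le\gamma^{-1}2^{-t}z_{L'}\le\delta z_{L'}.\qquad\blacksquare$$

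**Lemma A.4 (Guarantee of a ladder).** Let $v\le\frac12$. Suppose that each cell $j\ge j_0$ of a ladder satisfies $b(\rho_j)\ge-4\gamma$, and $W(\rho_j,T)\ge v-3\delta$ for all $T\in\Pi_{2^j}$. Then every $H$-regular reward guarantees $v-5\delta$. The overhead is $2\gamma^{-1}\log(1/\delta)$ for best-of-$n$, and $100H^2(2/\delta+t)/\delta^2$ for KL optimization.

*Proof.* We first show that $W(\pi,T)\ge v-4\delta$ whenever $T\in\Pi_{2^L}$, $L\le k$, and (4) holds. For $L\ge j_0$, this follows from Lemma A.3. For $L<j_0$, every cell has win rate at least $v-3\delta$. This includes cell 0, because $W(\rho_0,T)\ge\frac12(1-b_L^\star)-\gamma$ and $b^\star_L\le\delta$.

For best-of-$n$ against $\Pi_M$, take $L=\min\{k,\lceil\log_2M\rceil\}$. Since $2^L\le2M$, the stated overhead implies (4).

Now let $\mathrm{KL}(T\|\mu)\le B$. If $B\le\delta^2$, Pinsker's inequality gives $\mathrm{TV}(T,\mu)\le\delta$. Every cell, including cell 0, has Borda score at least $-4\gamma$. So $W(\pi,T)\ge\frac12-2\gamma-\delta$.

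If $B>\delta^2$, put $\lambda=(B+1)/\delta\ge8$. The negative part of $\log(T/\mu)$ has $T$-expectation at most $1/e$. Markov's inequality for the positive part gives $T\{T>e^\lambda\mu\}\le\delta$. Conditioning away this event moves $T$ by at most $\delta$ and places it in $\Pi_{2^L}$, where
$$L=\min\{k,\lceil\log_2(2e^\lambda)\rceil\}\le2\lambda.$$
Since $B+1\le2B/\delta^2$, the stated overhead again implies (4). ∎

**Construction.** Take an optimal monotone path, and extend it by $S_j=S_k$ for $j>k$. Since $S_0=\mu$, all its Borda scores are non-negative. For $j\ge j_0$ and $\theta\in[0,1]$, define
$$P_{j,\theta}=(1-2\delta)S_j+2\delta\bigl(\theta V_j+(1-\theta)\mu\bigr)\in\Pi_{2^j}. \tag{5}$$
The numbers $s_j=(1-2\delta)b(S_j)+\delta b_j^\star$ are non-decreasing and lie in $(0,1-\delta]$. Because $\delta b_j^\star>8\gamma$,
$$b(P_{j,0})\le s_j-8\gamma,\qquad b(P_{j,1})\ge s_j+8\gamma. \tag{6}$$

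*Choosing the rewards.* Put $f_j=0$ for $j<j_0$ and $f_j=2\operatorname{artanh}s_j$ for $j\ge j_0$. Then increase $f_J$ by $\gamma$. We have $f_J\le\log(4/\delta)$.

Apply Lemma A.2 with $\kappa=\gamma/(2\log(4/\delta))$. It gives an $H$-regular sequence with $H=O(\delta^{-2}\log(1/\delta))$ and
$$0\le g_j-2\operatorname{artanh}s_j\le2\gamma\qquad(j\ge j_0).$$
The function $h(x)=\sum_iw_i\tanh\frac{x-g_i}2$, summed over the cells, is now fixed, although their contents have not been chosen. Since $w_0\ge1-\gamma$ and $g_0=0$,
$$|h(g_j)-s_j|\le2\gamma+|\tanh(g_j/2)-s_j|\le3\gamma. \tag{7}$$

*Choosing the cells.* Proceed from $j=J$ down to $j_0$, using Lemma A.1 at each step. The function $\theta\mapsto b(P_{j,\theta}')$ is continuous. By (6), it is at most $s_j-4\gamma$ at $\theta=0$ and at least $s_j+4\gamma$ at $\theta=1$. By (7), it equals $h(g_j)$ at some $\theta$. Let $\rho_j=P_{j,\theta}'$ for that $\theta$. At the end, put the remaining mass in cell 0.

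*Verifying the fit.* We have $b(\rho_j)=h(g_j)$ for every $j\ge j_0$. Skew-symmetry gives
$$\sum_jw_jb(\rho_j)=0=\sum_jw_jh(g_j),$$
so the same equation holds for cell 0. By Lemma 4.1, the designed reward is the fitted reward.

Finally, $\mathrm{TV}(\rho_j,S_j)\le2\delta+2\gamma\le3\delta$, and $b(\rho_j)\ge b(P_{j,\theta})-4\gamma\ge-4\gamma$. Lemma A.4 with $v=v^*$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

Choose $c/4<\varepsilon_1<\varepsilon_2<\dots<c/4+2\eta$. We remove cells from $\mu$ one at a time. Before step $i$, let $\tau_i<1$ be the mass already removed, and let $\nu_i$ be the normalized remainder.

For fixed $T$, the function $D(\nu)=a(T,\nu)-b(T)+b(\nu)$ is affine and vanishes at $\mu$. By (1), $|D|\le c$. Writing $\mu=(1-\tau_i)\nu_i+\tau_i\bar\rho$ for a distribution $\bar\rho$, we obtain
$$D(\nu_i)=\tau_i\bigl(D(\nu_i)-D(\bar\rho)\bigr)\le2c\tau_i.$$
Apply Lemma 4.2 to all distributions on the support of $\nu_i$, with $\nu=\nu_i$, $\varepsilon=\varepsilon_i$ and $\xi=2c\tau_i$. It gives a distribution $\rho_i$, with score $s_i$, such that
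$$W(\rho_i,y)\ge\tfrac12-\tfrac c8-\eta-c\tau_i\qquad\text{for every }y\in\operatorname{supp}\nu_i. \tag{8}$$

If $s_i=b(\nu_i)$, take $\rho_i=\nu_i$ as the last cell. Otherwise remove the largest multiple of $\rho_i$ that fits in the remainder. This exhausts at least one response, and leaves positive mass because $\rho_i\ne\nu_i$. So there are at most $|\mathcal Y|$ cells.

After such a removal, $b(\nu_{i+1})<b(\nu_i)<s_i$. The largest Borda score on the support does not increase, while $\varepsilon_{i+1}>\varepsilon_i$. Hence $s_{i+1}<s_i$. By (2), the fitted reward is strictly decreasing in $i$.

Give each sample in cell $i$ an independent rank, uniform on $[\tau_i,\tau_i+w_i)$. The ranks of samples from $\mu$ are then uniform on $[0,1]$. Best-of-$n$ selects the sample of smallest rank $U$, and $\mathbb EU=1/(n+1)$.

Assign ranks to the competitor's samples in the same way. With probability $n/(n+M)$, the rank $U$ is the smallest of all $n+M$ ranks. On this event, if $U$ belongs to cell $i$, all of the competitor's samples lie in $\operatorname{supp}\nu_i$. Given the ranks and the competitor's output, the learner's response has law $\rho_i$. Apply (8) with $\tau_i\le U$ on this event, bound the win rate by zero elsewhere, and take expectations. ∎

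### A.4 Proof of Theorem 4.1(b) and (c)

Choose a rational $c_1\in(0,c_0]$ with $c_1\ge c_0-\eta$, and a rational $\zeta\in(0,\frac12)$. Let a fraction $c_1(1-\zeta)$ of the annotators rank $2\succ1\succ0$, and a fraction $c_1\zeta$ rank $1\succ0\succ2$. The others are indifferent, so $c\le c_1$. As the utility gaps grow, the margins converge to
$$a^\circ(1,0)=c_1,\qquad a^\circ(2,0)=a^\circ(2,1)=c_1(1-2\zeta).$$
For a small $\theta>0$, choose the gaps so that $|a-a^\circ|\le\theta$. Put $\mu(1)=\theta$ and $\mu(2)=\theta'\le\theta$. Every distribution $S$ then satisfies
$$|b(S)-a^\circ(S,0)|\le5\theta. \tag{9}$$

**Part (b).** Take $\zeta=\frac14$ and $\theta\le\eta/8$. Fix a method and an embedding. Let $S$ be the policy at budget $n=\lceil C/\theta\rceil$ or $K=C\log(1/\theta)$. A guarantee with overhead $C$ applies to $S$ against response 1.

For best-of-$n$, $S(2)\le n\theta'$. For KL optimization, data processing gives $S(2)\le(K+1)/\log(1/\theta')$. We may therefore choose $\theta'$, independently of the method and the embedding, so that $S(2)\le\theta$.

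Let $S'$ be the policy at the larger budget $\lceil C/\theta'\rceil$ or $C\log(1/\theta')$. The guarantee applies to $S'$ against response 2. Direct calculation gives
$$a^\circ(1,S)=c_1-a^\circ(S,0)-c_1S(2),\qquad a^\circ(2,S')\ge a^\circ(S',0)-\frac{c_1}2 .$$
By Lemma 4.1 and (9), $a^\circ(S',0)\ge a^\circ(S,0)-10\theta$. Adding the two relations and passing from $a^\circ$ to $a$ yields
$$a(1,S)+a(2,S')\ge\frac{c_1}2-13\theta.$$
So one of $W(S,1)$ and $W(S',2)$ is at most
$$\frac12-\frac{c_1}8+\frac{13}4\theta<\frac12-\frac{c_0}8+\eta.$$

**Part (c).** Take $\theta'=\theta^2$ and $\theta<c_1\zeta/5$. Then (9) gives $b(1)>b(2)$. For a lossless embedding, $\mathbb E[b\mid\phi]=b$, so (2) gives response 1 a higher reward than response 2. For a constant embedding their rewards are equal.

In either case $\pi(2)/\mu(2)\le\pi(1)/\mu(1)$, and so $\pi(2)\le\theta$. It follows that
$$a(2,\pi)\ge(1-\theta)\,c_1(1-2\zeta)-\theta.$$
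Taking $\zeta$ and then $\theta$ small proves the claim. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Use the parameters of Appendix A.2, including the constant embedding when $b_k^\star\le\delta$. By the minimax theorem and skew-symmetry, each $\Pi_{2^j}$ contains an *equilibrium* $S_j$, meaning that $W(S_j,T)\ge\frac12$ for all $T\in\Pi_{2^j}$. In particular, $b(S_j)\ge0$.

Define $P_{j,1}$ by (5), and use Lemma A.1 to build a ladder with $\rho_j=P_{j,1}'$. Then $\mathrm{TV}(\rho_j,S_j)\le3\delta$ and $b(\rho_j)\ge2\delta^2-4\gamma>0$.

Let $\phi=\sqrt j$ on cell $j$. By (3), the derivative of $\alpha\mapsto\mathcal L(\alpha\phi)$ at zero is
$$-\sum_{j\ge j_0}w_j\sqrt j\,b(\rho_j)<0.$$
This function is strictly convex and coercive, so its minimizer is positive. The sequence $\alpha\sqrt j$ is 2-regular, because $\sqrt j-\sqrt{j-1}\ge1/(2\sqrt j)$. Apply Lemma A.4 with $v=\frac12$. ∎

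### B.2 Proof of Theorem 5.2

Statement 2 plainly implies statement 1.

**Statement 3 implies statement 2.** Let $\rho_j$ be an equilibrium in $\Pi_{M_j}$, and give it mass $q_j-q_{j-1}$. By statement 3, these cells fit inside $\mu$. Also $q_m\le1/M_m\le\frac12$, so the normalized remainder $\rho_{m+1}$ belongs to $\Pi_2$. Assign reward $-j$ to cell $j$.

Every cell after $i$ belongs to $\Pi_{M_i}$, so $\rho_i$ wins at least $\frac12$ against it. The top-$q_j$ policy is a mixture of $\rho_1,\dots,\rho_j$, each of which wins at least $\frac12$ against all of $\Pi_{M_j}$.

**Statement 1 implies statement 3.** We first adapt the construction of McGarvey (1953). For distinct $y,y'$, take three annotators with
$$(u(y),u(y'))=(-1,1),\quad(1,0),\quad(0,-1),$$
and utility zero elsewhere. Their margins sum to $2\tanh\frac12-\tanh1>0$ on $(y,y')$, and to zero on every other unordered pair. Taking copies shows that every nonzero skew-symmetric integer matrix has a positive multiple that is the margin matrix of a population.

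Let $\mathcal Y=\{0,1\}^m$. Under $\mu$, let the coordinates be independent with $\mu(y_j=1)=1/M_j$. The distribution $T_j(y)=M_jy_j\mu(y)$ belongs to $\Pi_{M_j}$.

Let $\mathcal X$ be the set of chains of measures $0\le X_1\le\dots\le X_m\le\mu$ in which $X_j$ has mass $q_j$. It is nonempty, compact and convex. Every reward gives such a chain, by multiplying its top-$q_j$ policy by $q_j$.

Fix $\varepsilon\in(0,1)$. Viewing measures as column vectors, define
$$\Omega(X)=\sum_{j=1}^m\varepsilon^j\bigl(X_jT_j^\top-T_jX_j^\top\bigr).$$
Suppose that $0\notin\Omega(\mathcal X)$. Strict separation gives a skew-symmetric matrix $A$ with $\sum_j\varepsilon^jX_j^\top AT_j<0$ for all $X\in\mathcal X$. By compactness and scaling, $A$ can be taken to have integer entries. In the corresponding population, every reward loses to some $T_j$ at quantile $q_j$. This contradicts statement 1. Hence $\Omega(X)=0$ for some $X\in\mathcal X$.

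The next step is the argument behind Cartan's lemma in exterior algebra. Let $\mathbf e_j\in\mathcal Y$ be the $j$th unit vector, and put
$$Q_{ij}=\frac{X_i(\mathbf e_j)}{M_j\,\mu(\mathbf e_j)}\in[0,1].$$
These numbers are non-decreasing in $i$. Column $\mathbf e_i$ of the equation $\Omega(X)=0$ reads $X_i=\sum_j\varepsilon^{j-i}Q_{ji}T_j$. Evaluating at $\mathbf e_j$ gives $Q_{ij}=\varepsilon^{j-i}Q_{ji}$. Therefore
$$X_i=\sum_jQ_{ij}T_j,\qquad\sum_jQ_{ij}=q_i,\qquad Q_{ij}\le\varepsilon\ \text{ for }j>i.$$
It follows that
$$\sum_{j\le i}Q_{mj}\ge\sum_{j\le i}Q_{ij}\ge q_i-m\varepsilon.$$
Now evaluate $X_m\le\mu$ at the all-ones response, and sum by parts with $M_{m+1}=0$:
$$1\ge\sum_jQ_{mj}M_j=\sum_i(M_i-M_{i+1})\sum_{j\le i}Q_{mj}\ge\sum_j(q_j-q_{j-1})M_j-m\varepsilon M_1 .$$
Letting $\varepsilon\to0$ proves statement 3. ∎
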